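\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\phi}{\varphi}
\renewcommand{\implies}{\supset}
\newcommand{\N}{\mathbb{N}}
\newcommand{\TML}{\mathsf{TML}}
\newcommand{\IQML}{\mathsf{IQML}}
\newcommand{\MTML}{\mu\mathsf{TML}}
\newcommand{\AX}{\mathcal{AX}_\mu}
\newcommand{\existsBox}{[\exists]}
\newcommand{\forallBox}{[\forall]}
\newcommand{\existsDiamond}{\langle\exists\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\bx}{\mathrm{box}}
\newcommand{\dia}{\mathrm{dia}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Exit}{\mathsf{Exit}}
\newcommand{\last}{\mathsf{end}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Rest}{\mathsf{Rest}}
\newcommand{\Later}{\mathsf{Later}}
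\newcommand{\Next}{\mathsf{Next}}

\begin{document}
\title{Monodic term modal logic with fixed points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Term modal logic quantifies over the indices of modalities. We extend it with
least and greatest fixed points, which express transitive closures of
accessibility relations as well as recursion through quantifiers. Formulas may
have any number of variables and arbitrary first order quantification. We
require that equality is absent, that recursive calls lie under modalities, and
that the scope of a modality has at most one free variable besides its index.
We show that every satisfiable formula has a model that unravels from finitely
many first order structures, over increasing and over constant agent sets.
In both cases satisfiability is $\Sigma^0_2$-complete, and it is
$\Sigma^0_1$-complete for formulas with two variables. For alternation free
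formulas over increasing agent sets we give a complete finitary axiom system,
and a decision procedure when quantification is triguarded. No recursive
axiomatization exists if one alternation is allowed, or if the agent set is
constant.
\end{abstract}

\section{Introduction}

Modal logics of knowledge and action usually fix a finite set of agents in
advance. This is unsuitable for systems in which processes are created as the
computation proceeds. Term modal logic ($\TML$), due to Fitting, Thalmann and
Voronkov \cite{TML}, makes the agents the domain of a first order structure and
allows quantification over the index $x$ of a modality $\Box_x$.

Since $\TML$ is undecidable, attention has turned to its fragments. Padmanabha
and Ramanujam prove decidability for a propositional fragment in which the
scope of $\Box_x$ has no free variable other than $x$ \cite{PRmon}, and for the
two variable fragment \cite{PRtwo}. In \cite{PR} they study the variable free
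logic $\IQML$, whose modalities $\existsBox$ and $\forallBox$ stand for
$\exists x\Box_x$ and $\forall x\Box_x$, and give an axiomatization, a
bisimulation theorem and a decision procedure. Formulas of these logics see
only a bounded number of steps ahead. The discussion in \cite{PR} observes that
specifications of infinite state systems need transitive closures, and leaves
this as a challenge.

In this setting recursion passes through quantifiers. To iterate $\existsBox$
is to choose a new agent at every step. To say that every chain of delegations
terminates is to follow an obligation as it moves from agent to agent. So we
ask what happens when arbitrary fixed points are added to $\TML$.

Some restriction is needed, since first order temporal logic is already outside
the arithmetical hierarchy. The standard one is \emph{monodicity}: a modality
has at most one free variable in its scope. Hodkinson, Wolter and Zakharyaschev
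\cite{HWZ,WZ01} show that it leads to many decidable temporal and modal logics.
With unrestricted first order quantification and without equality, monodic
linear temporal logic \cite{WZ02} and monodic common knowledge logic for a fixed
set of agents \cite{SWZ} are axiomatizable. Franconi and Toman \cite{FT} obtain
decidability for a restricted fixed point extension of monodic temporal logics.
Artale et al.\ \cite{AHKMW} study transitive closure in the presence of equality
and counting.

We consider the full monodic fixed point logic $\MTML$, with any alternation of
fixed points and with recursion through arbitrary first order formulas. We do
not count the index of a modality as a variable in its scope. Hence the logic
contains the fragments of \cite{PRmon,PRtwo,PR}, together with their transitive
closure extensions. We exclude equality, and recursive calls must occur under
modalities.

Our main result is that every satisfiable formula has a model that unravels from
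finitely many first order structures. Moreover, the well-foundedness demanded by
least fixed points can be replaced by a first order condition on these
structures. So a formula is satisfiable iff some member of a computable sequence
of first order sentences is satisfiable. For alternation free formulas over
increasing agent sets we obtain a complete axiom system. Matching lower bounds
show that satisfiability is complete for the following classes.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & \ increasing agents\ & \ constant agents\ \\
\hline
all formulas & $\Sigma^0_2$ & $\Sigma^0_2$\\
alternation free formulas & $\Pi^0_1$ & $\Sigma^0_2$\\
two variables, any alternation\ & $\Sigma^0_1$ & $\Sigma^0_1$\\
\hline
\end{tabular}
\end{center}

The idea of comparing ordinal annotations by a well quasi order comes from
Kozen's finite model theorem for the propositional $\mu$-calculus \cite{Kozen}.
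Here a world carries infinitely many annotations, one for each agent, and over
constant agent sets we cannot discard any agent. The rounding argument of
Section~\ref{sec:fo} deals with this difficulty.

\section{The logic}

We use a relational vocabulary without equality. Propositions are predicates of
arity $0$. A literal is $\top$, $\bot$, $P(\bar z)$ or $\neg P(\bar z)$.

\begin{definition}[$\MTML$ syntax]
Formulas are given by
\begin{align*}
\phi ::={}& \text{literal} \mid X(z,z') \mid \phi\land\phi \mid \phi\lor\phi
 \mid \exists z\,\phi \mid \forall z\,\phi \mid \Diamond_z\phi \mid \Box_z\phi\\
 &\mid [\mu X(x,y).\phi](z,z') \mid [\nu X(x,y).\phi](z,z')
\end{align*}
where $X$ is a recursion variable, subject to the following conditions.
\begin{enumerate}
\item (Monodicity) In $\Diamond_z\phi$ and $\Box_z\phi$, at most one individual
variable other than $z$ is free in $\phi$.
\item (Guarded recursion) In $\mu X(x,y).\phi$ and $\nu X(x,y).\phi$, the free
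individual variables of $\phi$ are among $x,y$, and every occurrence of $X$ in
$\phi$ is under a modality of $\phi$.
\end{enumerate}
\end{definition}

We omit arguments that are unused or clear. Negation of formulas without free
recursion variables is defined by duality. A formula is \emph{alternation free}
if no $\mu$-bound variable occurs free in a $\nu$-subformula, and vice versa.

\begin{definition}[Structures]
An increasing agent model is a tuple $\M=(\W,\D,\R,\delta,\rho)$ where $\W$ is
a set of worlds, $\D$ is a set of agents, $\R\subseteq\W\times\D\times\W$, and
$\delta(w)\subseteq\D$ is non-empty for each world $w$. We require that
$(w,d,v)\in\R$ implies $d\in\delta(w)\subseteq\delta(v)$. The map $\rho$
interprets the predicates over $\delta(w)$ at each $w$. It is a constant agent
model if $\delta(w)=\D$ for all $w$.
\end{definition}

Quantifiers at $w$ range over $\delta(w)$. If $z$ denotes $d$, then $\Box_z$ and
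$\Diamond_z$ range over the worlds $v$ with $(w,d,v)\in\R$. A recursion variable
denotes a set of triples $(w,a,b)$ with $a,b\in\delta(w)$, and $\mu,\nu$ denote
least and greatest fixed points. A sentence is \emph{satisfiable} if it holds at
some world of some model. We treat the \emph{increasing case} and the
\emph{constant case} in parallel.

We write $\forallBox\phi$ for $\forall z\Box_z\phi$ and $\existsDiamond\phi$ for
$\exists z\Diamond_z\phi$, where $z$ is not free in $\phi$. We write
$\forallBox^*\phi$ for $\nu X.(\phi\land\forallBox X)$; this is common knowledge
among all agents. The formula $\exists x\,\nu X(x).(p\land\Box_xX(x))$ is
$\existsBox p$ read over the reflexive transitive closures of the accessibility
relations. The formula $\mu X(x).\forall y(P(x,y)\implies\Box_xX(y))$ says that
every chain of delegations along $P$ that starts at $x$ is finite.

Over constant agent sets, dropping any one of our three restrictions takes the
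logic outside the arithmetical hierarchy. For monodicity see \cite{HWZ}, and
for equality see \cite{AHKMW}. An unguarded least fixed point defines the
standard part of a model of arithmetic.

\begin{definition}[Systems]
A system $\E=(Q,q_0,\Delta,\Omega)$ has a finite set $Q$ of states, an initial
state $q_0$, priorities $\Omega(q)\ge1$, and formulas $\Delta_q(x,y)$ for
$q\in Q$. Each $\Delta_q$ is built by $\land,\lor,\exists,\forall$ from literals
and from atoms $\Diamond r(z,z')$ and $\Box r(z,z')$ with $r\in Q$.
\end{definition}

A system is evaluated on $\M$ by a game between Eloise and Abelard. From a
\emph{state position} $(q,w,a,b)$ they play the first order evaluation game of
$\Delta_q(a,b)$ at $w$. If they reach a literal, its truth decides the play.
If they reach $\Diamond r(a',b')$, Eloise picks $v$ with $(w,a',v)\in\R$ and the
play continues from $(r,v,a',b')$. At $\Box r(a',b')$, Abelard makes this choice.
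A player who cannot move loses. Eloise wins an infinite play if the largest
priority seen infinitely often is even. We call $\E$ satisfiable if she wins
from some position $(q_0,w,a,a)$ in some model.

\begin{lemma}\label{lem:system}
From a sentence $\phi$ one can compute a system such that $\phi$ holds at $w$
iff Eloise wins from $(q_0,w,a,a)$, for any $a\in\delta(w)$. If $\phi$ uses two
variables, every subformula of every $\Delta_q$ has at most two free variables.
\end{lemma}
\begin{proof}
We cut the usual evaluation game of the $\mu$-calculus \cite{AN} at the
modalities. Give the binders priorities at least $2$, odd for $\mu$ and even for
$\nu$, with outer binders higher than inner ones. The states are the pairs
$(\psi,p)$, where $\psi$ is $\phi$ or the scope of a modality, and $p$ is $1$ or
the priority of a binder. Put $\Omega(\psi,p)=p$ and $q_0=(\phi,1)$.

To obtain $\Delta_{(\psi,p)}$, name the index of the modality $x$ and the other
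free variable $y$. Then unfold fixed points and recursion variables in $\psi$,
renaming bound variables as needed, until each branch reaches a literal or a
modality. This terminates because recursion is guarded. Replace each modal
formula $\Box_z\chi(z,z')$ so reached by $\Box(\chi,p')(z,z')$, where $p'$ is the
largest priority unfolded on its branch, or $1$ if there is none. Take $z'=z$ if
there is no second variable. Treat diamonds likewise. The plays of the two games
correspond and have the same winners. \qed
\end{proof}

\section{Finite presentations}

Fix a system $\E$, and let $O$ consist of $1$ and the odd priorities of $\E$.
Let $L$ be a linear order with least element $0$ and greatest element $\infty$.
A \emph{rank} is a map $O\to L$. It is \emph{proper} if it does not take the
value $\infty$. A \emph{label} assigns a rank to each state. Ranks and labels
are finite tuples over $L$, and we order them entrywise. For ranks $s,s'$ we
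write $s>_ps'$ if $s'$ is proper and $s(o)\ge s'(o)$ for all $o\in O$ with
$o\ge p$, the inequality being strict for $o=p$.

We often use Dickson's lemma: tuples of a fixed length over a well order are
well quasi ordered. So every set of such tuples has finitely many minimal
elements. Also, increasing chains of upward closed sets and decreasing chains
of downward closed sets are eventually constant.

A node describes a world together with the agent whose move led to it.

\begin{definition}[Nodes]
A node $N$ over $L$ is a first order structure, possibly infinite, with
\begin{itemize}
\item a distinguished element $c_N$;
\item labels $\inn(b)$, $\bx(a,b)$ and $\dia(a,b)$ for all elements $a,b$;
\item a rank $\rk(\psi(\bar a))$ for every instance $\psi(\bar a)$ of a
subformula of some $\Delta_q$.
\end{itemize}
These satisfy the following conditions.
\begin{description}
\item[N1.] If $\inn(b)(q)$ is proper, then
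$\inn(b)(q)>_{\Omega(q)}\rk(\Delta_q(c_N,b))$.
\item[N2.] Suppose that $s=\rk(\psi(\bar a))$ is proper. If $\psi(\bar a)$ is a
literal, it is true. If it is a conjunction or a universal formula, all its
immediate instances have rank $\le s$. If it is a disjunction or an existential
formula, one of them has. If it is $\Box r(a,b)$, then $\bx(a,b)(r)\le s$. If it
is $\Diamond r(a,b)$, then $\dia(a,b)(r)\le s$.
\end{description}
We put $s_N=\inn(c_N)$ and $S_N=\{\inn(b)\mid b\in N\}$.
\end{definition}

\begin{definition}[Presentations]
A node $N'$ \emph{can follow} an element $a$ of a node $N$ if
\begin{description}
\item[F1.] $s_{N'}\le\bx(a,a)$;
\item[F2.] for every $b\in N$ there is $s\in S_{N'}$ with $s\le\bx(a,b)$;
\item[F3.] (constant case only) for every $s\in S_{N'}$ there is $b\in N$ with
$s\le\bx(a,b)$.
\end{description}
A presentation over $L$ is a finite family of nodes over $L$ such that
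\begin{description}
\item[P1.] $s_N(q_0)$ is proper for some node $N$;
\item[P2.] whenever $\dia(a,b)(r)$ is proper in some node, there are a node $N'$
that can follow $a$ and $s\in S_{N'}$ such that $s\le\bx(a,b)$ and
$s(r)\le\dia(a,b)(r)$, with $s=s_{N'}$ if $a=b$.
\end{description}
\end{definition}

\begin{theorem}\label{thm:pres}
In both the increasing and the constant case, a system is satisfiable iff it
has a presentation over a well order.
\end{theorem}

We first show how a presentation unravels into a model.

\begin{lemma}\label{lem:unravel}
A system that has a presentation over a well order is satisfiable.
\end{lemma}
\begin{proof}
Let $\kappa$ be an infinite cardinal bounding the sizes of the nodes. We build
a tree of worlds. Each world $w$ has a node $N_w$ and a map
$h_w:\delta(w)\to N_w$ all of whose fibres have size $\kappa$. The predicates at
$w$ are the preimages under $h_w$ of those of $N_w$. The root gets a node as
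in P1.

For all $d,e\in\delta(w)$ and $r$ such that $\dia(h_wd,h_we)(r)$ is proper, add
a child $v$ and the edge $(w,d,v)$. Let $N_v$ and $s$ be given by P2. By F1, F2
and P2 we can define $h_v$ on $\delta(w)$ so that $h_vd=c_{N_v}$,
$\inn(h_ve)=s$, and
\begin{equation}\label{eq:inherit}
\inn(h_vf)\le\bx(h_wd,h_wf)\qquad\text{for all }f\in\delta(w).
\end{equation}
The last clause of P2 makes this possible when $d=e$.

We must also make all fibres of $h_v$ large. In the increasing case, add
$\kappa$ fresh agents for each element of $N_v$. In the constant case, F3 gives
for each $b'\in N_v$ some $b\in N_w$ with $\inn(b')\le\bx(h_wd,b)$. Send to $b'$
a set of $\kappa$ agents from $h_w^{-1}(b)\setminus\{d,e\}$. These sets can be
chosen pairwise disjoint, and (\ref{eq:inherit}) is respected.

Start the game at $(q_0,w,d,d)$, where $w$ is the root and $h_wd=c_{N_w}$. At
every state position $(q,w,d,e)$ that is reached we have $h_wd=c_{N_w}$. Give
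this position the rank $\inn(h_we)(q)$, and give a formula position the rank of
its image under $h_w$. The first rank is proper, and by N1 the move from a state
position lowers the rank in the sense of $>_{\Omega(q)}$.

Eloise can play so that no other move raises the rank. For connectives and
quantifiers this follows from N2, as $h_w$ is onto. At $\Diamond r(d,e)$ she
picks the child created for $d,e,r$. At $\Box r(d,e)$ it follows from N2 and
(\ref{eq:inherit}). Thus all ranks are proper, and she wins every finite play.
Suppose that the largest priority recurring in an infinite play is an odd
number $o$. From some point on, the $o$-entry of the rank never increases, and it
decreases infinitely often. This is impossible in a well order. \qed
\end{proof}

Write $N\sqsubseteq N'$ if (i) $s_N\le s_{N'}$, (ii) every member of $S_{N'}$ is
above a member of $S_N$, and (iii) every member of $S_N$ is below a member of
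$S_{N'}$. Here and later, `above' and `below' allow equality. The next lemma is
an instance of Nash-Williams' theory of better quasi orders \cite{NW}. We
include the direct argument.

\begin{lemma}\label{lem:wqo}
On any set of nodes over a well order, $\sqsubseteq$ is a well quasi order.
\end{lemma}
\begin{proof}
Suppose that $N_i\not\sqsubseteq N_j$ for all $i<j$ in $\N$. By Ramsey's theorem
we may assume that the same condition fails for all pairs. By Dickson's lemma it
is not (i). If it is (ii), choose $s_{ij}\in S_{N_j}$ above no member of
$S_{N_i}$. If it is (iii), choose $s_{ij}\in S_{N_i}$ below no member of
$S_{N_j}$. In either case $s_{ij}\not\le s_{jk}$ for all $i<j<k$. Colour each
such triple by a coordinate in which $s_{jk}$ is smaller than $s_{ij}$, and take
an infinite homogeneous set $i_0<i_1<\cdots$. Then
$s_{i_0i_1},s_{i_1i_2},\ldots$ is strictly decreasing in one coordinate, a
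contradiction. \qed
\end{proof}

We can now prove Theorem~\ref{thm:pres}.

\begin{proof}
One direction is Lemma~\ref{lem:unravel}. For the other, let $\M$ satisfy $\E$.
Give priority $0$ to all positions other than state positions, and fix a
positional strategy that wins from Eloise's whole winning region
\cite{EJ,Zielonka}. Let $o\in O$. For winning positions put $\pi\to_o\pi'$ if some
path from $\pi$ to $\pi'$ follows the strategy and has largest priority $o$, not
counting its last position. There is no infinite $\to_o$-chain. Let the
$o$-entry of the rank of $\pi$ be its ordinal height under $\to_o$. Along every
move that follows the strategy from a position of priority $p$, the rank then
decreases in the sense of $>_p$. Let $\infty$ be an ordinal above all these
heights, and give losing positions the rank with all entries $\infty$.

For $c\in\delta(w)$ let $N_{w,c}$ be the structure at $w$ with distinguished
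element $c$. Let $\inn(b)(q)$ be the rank of $(q,w,c,b)$. Let $\bx(a,b)(r)$,
$\dia(a,b)(r)$ and $\rk(\psi(\bar a))$ be the ranks of the positions
$\Box r(a,b)$, $\Diamond r(a,b)$ and $\psi(\bar a)$ at $w$. This is a node.

If $(w,a,v)\in\R$, then for each $b\in\delta(w)$ the label $\inn(b)$ in
$N_{v,a}$ is below the label $\bx(a,b)$ at $w$. So $N_{v,a}$ can follow $a$; for
F3 we use $\delta(v)=\delta(w)$. Hence the family of all $N_{w,c}$ satisfies P1
and P2, where in P2 we take the successor chosen by the strategy.

By Lemma~\ref{lem:wqo} there is a finite subfamily such that every $N'$ in the
family has some $N\sqsubseteq N'$ in the subfamily. If $N'$ can follow $a$, then
so can $N$, since (i), (ii) and (iii) transfer F1, F2 and F3 respectively. If
$N'$ witnesses P1 or an instance of P2, then by (i) and (ii) so does $N$. Thus
the subfamily is a presentation. \qed
\end{proof}

\section{Reduction to first order logic}\label{sec:fo}

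Being a presentation is a first order property, but being a well order is not.
We now remove this requirement.

\begin{theorem}\label{thm:fo}
In both the increasing and the constant case, from a system $\E$ one can compute
first order sentences $\sigma_1,\sigma_2,\ldots$ such that the following are
equivalent.
\begin{enumerate}
\item $\E$ is satisfiable.
\item Some $\sigma_m$ is satisfiable.
\item $\E$ has a presentation over a finite order (increasing case), or over an
ordinal below $\omega^2$ (constant case).
\end{enumerate}
\end{theorem}

Let $\Lambda\subseteq L$ be a finite set containing $0$ and $\infty$. It divides
$L$ into finitely many \emph{classes}: the singletons of $\Lambda$, and the
non-empty open intervals between consecutive members of $\Lambda$. Two labels are
\emph{similar} if their corresponding entries lie in the same classes. A
\emph{$\Lambda$-label} has all its entries in $\Lambda$.

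\begin{definition}
A presentation is $\Lambda$-tame if each of its nodes $N$ satisfies:
\begin{description}
\item[T1.] $s_N$ is a $\Lambda$-label, and every member of $S_N$ is above a
$\Lambda$-label in $S_N$;
\item[T2.] every label similar to a member of $S_N$ is below a member of $S_N$.
\end{description}
\end{definition}

Tameness is preserved when $\Lambda$ is enlarged.

\begin{lemma}\label{lem:tame}
Every presentation over a well order is $\Lambda$-tame for some $\Lambda$.
\end{lemma}
\begin{proof}
Let $U_N$ be the upward closed set of labels that are below no member of $S_N$.
For each node $N$, put into $\Lambda$ the entries of $s_N$ and of the finitely
many minimal elements of $S_N$ and of $U_N$. Then T1 holds. Similar labels are
above the same $\Lambda$-labels, so they are both in $U_N$ or both outside it.
Since $S_N$ is disjoint from $U_N$, we get T2. \qed
\end{proof}

Now consider a $\Lambda$-tame presentation over a countable linear order $L$,
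not necessarily well ordered. Choose $K\subseteq L$ as follows. From each class
that has a maximum, take the maximum. From every other class, take a strictly
increasing cofinal $\omega$-sequence. Then $\Lambda\subseteq K$, and $K$ is a well
order of type below $\omega^2$.

For $\ell\in L$ there is a largest member $\ell^-$ of $K$ with $\ell^-\le\ell$.
Fix also a member $\ell^+\ge\ell$ of $K$ in the class of $\ell$. To \emph{round}
the presentation, replace every entry $\ell$ of an $\inn$-label by $\ell^+$, and
every entry $\ell$ of $\bx$, $\dia$ and $\rk$ by $\ell^-$. In the increasing case
we may instead take $K=\Lambda$ and let $\ell^+$ be the least member of
$\Lambda$ above $\ell$.

\begin{lemma}\label{lem:round}
Rounding yields a presentation over $K$. A node that could follow an element
still can, and each instance of P2 is witnessed by the same node as before.
\end{lemma}
\begin{proof}
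The map $\ell\mapsto\ell^-$ is monotone, fixes $K$, and sends only $\infty$ to
$\infty$. So N2 is preserved, and the same instances of P2 arise. N1 is
preserved because its left side can only go up and its right side can only go
down.

By T1, the labels from $S_{N'}$ required in F1, F2 and P2, and the label in P1,
can be taken to be $\Lambda$-labels. Rounding does not change such a label $s$,
and $s\le t$ implies $s=s^-\le t^-$. So these conditions are preserved.

For F3, let $s\in S_{N'}$. The label $s^+$ is similar to $s$, so by T2 it is
below some $s'\in S_{N'}$. By F3 for the old labels, $s'\le\bx(a,b)$ for some
$b$. All entries of $s^+$ are in $K$, and hence $s^+\le\bx(a,b)^-$. \qed
\end{proof}

Theorem~\ref{thm:fo} follows.

\begin{proof}
Let $\sigma_m$ have one sort for $L$, a sort for each of $m$ nodes, $m$ constants
for the members of $\Lambda$, and $L$-valued function symbols for the entries of
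the labels and ranks. It says that $L$ is a linear order with end points and
that the nodes form a $\Lambda$-tame presentation. Repetitions among nodes and
constants are allowed. Then (1) implies (2) by Theorem~\ref{thm:pres} and
Lemma~\ref{lem:tame}. A satisfiable $\sigma_m$ has a countable model, so (2)
implies (3) by Lemma~\ref{lem:round}. Finally (3) implies (1) by
Lemma~\ref{lem:unravel}. \qed
\end{proof}

\section{Axiom system and completeness}

In this section we consider the increasing case and alternation free formulas.
It is convenient to write these with simultaneous definitions.

The language is monodic $\TML$, with negation, extended by \emph{defined
predicates}. A \emph{block} is a list of equations $X_i(x,y)=\Theta_i(x,y)$.
Each $\Theta_i$ is built by $\land,\lor,\exists,\forall$ from formulas
$\Diamond_zX_j(z,z')$ and $\Box_zX_j(z,z')$, and from \emph{side formulas}. Side
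formulas contain no recursion variables, but may contain predicates defined by
earlier blocks. The block defines binary predicates $M_i$, which denote its least
solution.

Every alternation free formula translates effectively into this language. The
unfolding in Lemma~\ref{lem:system} turns a nest of least fixed points into a
block, with one equation for each scope of a modality that contains a free
recursion variable. Greatest fixed points are negations of least ones.

Table~\ref{tab:ax} gives the axiom system. All formulas in a derivation are
monodic, and we identify formulas that differ only in bound variables. The
$X_i$ may occur in derivations as ordinary predicates. In (Ind),
$\bar X=\bar\Theta$ lists the equations of finitely many blocks, with distinct
variables, and $\bar M$ lists the predicates they define. The sentence
$\beta[\bar X]$ contains the $X_i$ only under $\land$, $\lor$ and $\exists$. This
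rule is a form of the induction rule of Scott and de Bakker \cite{SdB}.

\begin{table}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l l|}
\hline
A0. & All substitution instances of first order validities without equality.\\
A1. & $\Box_x(\phi\implies\psi)\implies(\Box_x\phi\implies\Box_x\psi)$\\
A2. & $M_i(x,y)\equiv\Theta_i[\bar M/\bar X]$\\
(MP) & From $\phi$ and $\phi\implies\psi$ infer $\psi$.\\
(Gen) & From $\phi$ infer $\forall x\,\phi$.\\
(Nec) & From $\phi$ infer $\Box_x\phi$.\\
(Ind) & From $\neg\beta[\bar\bot]$ and
 $\beta[\bar\Theta]\implies\existsDiamond\beta[\bar X]$ infer $\neg\beta[\bar M]$.\\
\hline
\end{tabular}
\medskip
\caption{The axiom system $\AX$}\label{tab:ax}
\end{table}

\begin{theorem}\label{thm:complete}
$\AX$ is sound and complete for alternation free formulas, written with blocks,
over increasing agent models.
\end{theorem}

\begin{lemma}
$\AX$ is sound.
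\end{lemma}
\begin{proof}
Only (Ind) needs an argument. Let $\bar X^\gamma$ be the ordinal approximations
of $\bar M$ in a model. We show by induction that $\beta[\bar X^\gamma]$ fails at
every world. The first premise gives the case $\gamma=0$, and the second gives
the successor step. By the form of $\beta$, its truth at a world depends on only
finitely many positive facts about $\bar X$. This gives the limit step. \qed
\end{proof}

For completeness, fix a consistent sentence $\phi$. Number the blocks on which
it depends so that each uses only earlier ones, and choose their variables
fresh. Include a block with the single equation $X=\top$, defining $M_\top$.

We associate a system with $\phi$. Its states are $q_0=\phi$, the formulas
$M_i(x,y)$, the scopes of modalities in $\phi$ and in side formulas, and the
negations of all these. In a scope we name the index $x$ and the other variable
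$y$. To obtain $\Delta_q$, expand by A2 all defined predicates that are outside
modalities, and push negations inwards. Reading $\Box r(z,z')$ as
$\Box_zr(z,z')$, and likewise for diamonds, we have $\vdash q\equiv\Delta_q$.

Call the states $M_i(x,y)$ \emph{inductive} and give them priority $1$. All
other states have priority $2$. An infinite play eventually stays among the
$M_i$ of one block or among their negations, and Eloise loses exactly in the
first case. So this is the usual evaluation game of $\phi$, and it suffices to
find a presentation of this system.

We keep track of unfinished recursions as in the breakpoint construction of
Miyano and Hayashi \cite{MH}. A \emph{task} is a state, or a starred copy
$M_i^*$ of an inductive state. As a formula, $M_i^*$ stands for $X_i(x,y)$. We
obtain $\Delta_{M_i^*}$ from $\Delta_{M_i}$ by starring the recursive calls to
the same block. Thus $\vdash\Theta_i\equiv\Delta_{M_i^*}$.

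\begin{definition}
A demand is a pair $\Gamma=(T_0,\T)$, where $T_0$ is a set of tasks and $\T$ is a
set of sets of tasks. It is \emph{starred} if it contains a starred task, and
\emph{clear} otherwise. Put
\[
\hat\Gamma(x)=\bigwedge_{k\in T_0}k(x,x)\ \land\
 \bigwedge_{T\in\T}\exists y\bigwedge_{k\in T}k(x,y).
\]
Let $\Delta_\Gamma(x)$ result from $\hat\Gamma(x)$ by replacing each task $k$ by
$\Delta_k$. Let $\Exit_\Gamma(x)$ be the disjunction of all formulas that result
from $\hat\Gamma(x)$ by prefixing $\Diamond$ to one occurrence of a task and
$\Box$ to all the others.
\end{definition}

There are finitely many demands. We may regard $\Delta_\Gamma$ and
$\Exit_\Gamma$ as first order formulas with binary predicates $\Box k$ and
$\Diamond k$. A \emph{step} for $\Gamma$ is a first order structure $\A$ with an
element $c$ such that $\A\models\Delta_\Gamma(c)$. A demand $\Gamma'$ is an
\emph{exit} of this step if $\A\models\exists x\,\Exit_{\Gamma'}(x)$.

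The formulas $\exists y\Box_x\psi\implies\Box_x\exists y\psi$ and
$\exists y\Diamond_x\psi\implies\Diamond_x\exists y\psi$ follow from
$\psi\implies\exists y\psi$ by (Nec), A1 and first order reasoning. Together with
the laws of a normal modality they give
\begin{equation}\label{eq:exit}
\vdash\ \Exit_\Gamma(x)\implies\Diamond_x\hat\Gamma(x).
\end{equation}

Let $G_0$ be the set of clear demands $\Gamma$ such that $\exists x\,\hat\Gamma$
is consistent. Let $G_{n+1}$ consist of $G_n$ and the starred demands that have
a step with all exits in $G_n$. Let $G$ be the union of these sets. For a clear
demand $\Gamma$, obtain $\Gamma^*$ by starring all inductive tasks and adding
$M_\top^*$ to $T_0$.

\begin{lemma}\label{lem:raise}
If $\Gamma\in G_0$ then $\Gamma^*\in G$.
\end{lemma}
\begin{proof}
Let $B$ be the set of starred demands outside $G$, and put
$\beta[\bar X]=\bigvee_{\Gamma\in B}\exists x\,\hat\Gamma$. Every disjunct
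requires a starred task, so $\vdash\neg\beta[\bar\bot]$.

Let $\Gamma\in B$. Since $G=G_n$ for some $n$, every step for $\Gamma$ has an
exit outside $G$. Hence
\[
\exists x\,\Delta_\Gamma(x)\implies
 \bigvee_{\Gamma'\notin G}\exists x\,\Exit_{\Gamma'}(x)
\]
is a first order validity, and its modal reading is an instance of A0. If
$\Gamma'\notin G$ is clear, then $\vdash\neg\hat\Gamma'(x)$, so its disjunct is
refutable by (Nec) and (\ref{eq:exit}). Otherwise $\Gamma'\in B$, and by
(\ref{eq:exit}) its disjunct provably implies $\existsDiamond\beta[\bar X]$.

Also $\beta[\bar\Theta]$ is provably equivalent to
$\bigvee_{\Gamma\in B}\exists x\,\Delta_\Gamma$. So the second premise of (Ind)
is derivable, and $\vdash\neg\beta[\bar M]$. Now let $\Gamma\in G_0$. If
$\Gamma^*$ were in $B$, its disjunct in $\beta[\bar M]$ would be provably
equivalent to $\exists x\,\hat\Gamma$, which is consistent. Hence
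$\Gamma^*\in G$. \qed
\end{proof}

We now finish the proof of Theorem~\ref{thm:complete}.

\begin{proof}
We build a presentation with one node for each starred $\Gamma\in G$. Here
$O=\{1\}$, so a rank is a single value. Fix $n^*$ with $G=G_{n^*}$. For a task
$k$ and $n\le n^*$, put $\lambda(k,n)=0$ if the state of $k$ is not inductive.
Otherwise put $\lambda(k,n)=(j,\epsilon,n)$, where $j$ is the number of its
block, and $\epsilon$ is $0$ if $k$ is starred and $1$ if not. Let $L$ consist of
$0$, these triples in lexicographic order, and $\infty$.

Given $\Gamma$, let $n\ge1$ be least with $\Gamma\in G_n$, and take a step
$(\A,c)$ for $\Gamma$ with all exits in $G_{n-1}$. With $k$ ranging over the
tasks whose state is $q$, and $\min\emptyset=\infty$, define
\begin{align*}
\inn(b)(q)&=\min\{\lambda(k,n)\mid\A\models\Delta_k(c,b)\},\\
\bx(a,b)(q)&=\min\{\lambda(k,n-1)\mid\A\models\Box k(a,b)\},\\
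\dia(a,b)(q)&=\min\{\lambda(k,n-1)\mid\A\models\Diamond k(a,b)\}.
\end{align*}
Give true literals rank $0$, false literals rank $\infty$, and modal atoms the
ranks just defined. Use maxima at $\land,\forall$ and minima at $\lor,\exists$.
Then N2 holds.

Suppose that $\A\models\Delta_k(c,b)$ and $k$ has state $q$. Then
$\rk(\Delta_q(c,b))$ is at most the maximum of $0$ and the values
$\lambda(k',n-1)$ for tasks $k'$ occurring in $\Delta_k$. So it is proper. If $q$
is inductive, each such $k'$ is non-inductive, or is in an earlier block, or is
in the same block with the same $\epsilon$ as $k$. So the maximum is less than
$\lambda(k,n)$. This proves N1.

For P2, let $\dia(a,b)(r)$ be proper, with the minimum attained at $k$. Put
$T_d=\{k'\mid\A\models\Box k'(a,d)\}$ and start from the demand
$(T_a,\{T_d\mid d\in\A\})$. If $a=b$, add $k$ to its first component. Otherwise
add the set $T_b\cup\{k\}$ to its second component. The resulting demand
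$\Gamma'$ is an exit, so $\Gamma'\in G_{n-1}$.

If $\Gamma'$ is starred, let $N'$ be its node. If it is clear, let $N'$ be the
node of $\Gamma'^*$, which exists by Lemma~\ref{lem:raise}. In both cases, for
each set $T$ of $\Gamma'$ some element of $N'$ has $\inn$-rank at most
$\lambda(k',n-1)$ at the state of every $k'\in T$. In the second case this is
because starring lowers $\epsilon$. For the first component of $\Gamma'$ this
element is $c_{N'}$. This gives F1, F2 and P2.

Finally $(\{\phi\},\emptyset)\in G_0$, and the node of its starred version
satisfies P1. By Lemma~\ref{lem:unravel}, $\phi$ is satisfiable. \qed
\end{proof}

A formula is \emph{triguarded} if every quantification over a formula with more
than two free variables is guarded by an atom, as in the guarded fragment. We
require the guards to use ordinary predicates. Rudolph and \v{S}imkus \cite{RS}
show that satisfiability of triguarded first order sentences without equality is
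decidable.

\begin{corollary}
Satisfiability of triguarded alternation free $\MTML$ sentences over increasing
agent models is decidable.
\end{corollary}
\begin{proof}
The construction of the presentation used only that $G_0$ is a set of clear
demands which contains $(\{\phi\},\emptyset)$ and satisfies the conclusion of
Lemma~\ref{lem:raise}. A satisfiable $\phi$ is consistent, so $\phi$ is
satisfiable iff such a set exists. There are finitely many candidates. To
compute $G_{n+1}$ from $G_n$, we test the sentences
$\exists x\,\Delta_\Gamma\land\bigwedge_{\Gamma'\notin G_n}\neg\exists x\,\Exit_{\Gamma'}$
for satisfiability. They are triguarded, because unfolding preserves this
property and the added quantifiers apply to formulas in two variables. \qed
\end{proof}

\section{Satisfiability problem}

By Theorem~\ref{thm:complete}, satisfiability of alternation free sentences over
increasing agent models is in $\Pi^0_1$. It is $\Pi^0_1$-hard because the logic
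contains first order logic. We now show that in general the unbounded search for
$m$ in Theorem~\ref{thm:fo} cannot be avoided.

\begin{theorem}\label{thm:sigma2}
Satisfiability of $\MTML$ is $\Sigma^0_2$-complete over increasing and over
constant agent models. In the increasing case, one alternation $\mu X.\nu Y$
suffices for hardness. In the constant case, alternation free formulas suffice.
In particular, validity is not recursively enumerable in either of these two
cases.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:system} and Theorem~\ref{thm:fo}.
For the lower bound we use fixed points to force a predicate to be finite.

Write a $\Sigma^0_2$ set as $E=\{e\mid\exists n\,\neg\eta(e,n)\}$, with $\eta$ a
$\Sigma_1$ formula of arithmetic. Consider the conjunction of Robinson's
arithmetic with
$\exists u(\neg\eta(e,u)\land\forall z(U(z)\equiv z\le u))$. If $e\in E$, it has a
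model on $\N$ with $U$ finite. Conversely, in a model with $U$ finite the witness
$u$ is standard, and $e\in E$ by $\Sigma_1$-completeness. Write this sentence
relationally, replace equality by a congruence $\approx$, and add that a new
predicate $\prec$ is a strict linear order of the $\approx$-classes in $U$ and
relates nothing else. Call the result $\psi$. Then $e\in E$ iff $\psi$ has a
model in which $U$ has finitely many classes.

Define
\begin{align*}
A_\prec(x)&=\mu X(x).\nu Y(x).\big(\forallBox Y(x)\land
  \forall y(x\prec y\implies\forallBox X(y))\big),\\
B_\prec(x)&=\mu X(x).\Big(\neg U(x)\lor\big(\forallBox X(x)\land
  \forall y(x\prec y\implies\forallBox X(y))\big)\Big),
\end{align*}
and define $A_\succ,B_\succ$ with the order reversed. Let
\begin{align*}
\Phi_1&=\forallBox^*\Big(\psi\land\existsDiamond\top\land
 \forall x\big(U(x)\implies(\forallBox U(x)\land A_\prec(x)\land A_\succ(x))\big)\Big),\\
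\Phi_2&=\forallBox^*\Big(\psi\land\existsDiamond\top\land
 \forall x\big((U(x)\lor\forallBox\neg U(x))\land B_\prec(x)\land B_\succ(x)\big)\Big).
\end{align*}
We use $\Phi_1$ in the increasing case, and the alternation free $\Phi_2$ in the
constant case.

Suppose that $e\in E$, and let $\A$ be the model on $\N$ with $U$ finite. Take
worlds $0,1,2,\ldots$ and let every agent label the edge from $t$ to $t+1$. For
$\Phi_1$, put $\A$ at every world. Then $A_\prec$ and $A_\succ$ hold on $U$, by
induction along the finite order. For $\Phi_2$, take as agents the pairs
$(a,k)\in\A\times\N$, and fix $a_0\notin U$. At world $t$, pull $\A$ back along
the surjection that sends $(a,k)$ to $a$ if $k\ge t$, and to $a_0$ otherwise.
Then $B_\prec$ and $B_\succ$ hold of $(a,k)$ at $t$, by induction along the order
for $a$, with an inner induction on $k-t$.

Conversely, suppose that $\Phi_1$ or $\Phi_2$ holds at $w_0$, and take an
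infinite path $w_0,w_1,\ldots$\,. Let $U_t$ be the extension of $U$ at $w_t$.
For $a\in U_t$, let $v_t(a)$ be the pair of stages at which $(w_t,a)$ enters the
two least fixed points. If $a\prec b$ at $w_t$, the first stage of $b$ at
$w_{t+1}$ is smaller than that of $a$ at $w_t$. If $b\prec a$, the same holds for
the second stage. Hence, for $a\in U_t$ and $b\in U_t\cap U_{t+1}$,
\begin{equation}\label{eq:key}
v_t(a)\le v_{t+1}(b)\quad\text{implies}\quad a\approx b\text{ at }w_t.
\end{equation}
Also $v_{t+1}(b)\le v_t(b)$. Put $V_t=\{v_t(a)\mid a\in U_t\}$.

For $\Phi_1$ we have $U_t\subseteq U_{t+1}$, so the upward closures of the $V_t$
increase. Choose $t$ such that $V_t$ and $V_{t+1}$ have the same upward closure.
Suppose that $U_t$ has infinitely many classes. By Dickson's lemma it has
inequivalent members $b,b'$ with $v_{t+1}(b)\le v_{t+1}(b')$. Some $a\in U_t$ has
$v_t(a)\le v_{t+1}(b)$. By (\ref{eq:key}), $a$ is equivalent to both $b$ and
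$b'$, a contradiction.

For $\Phi_2$ we have $U_{t+1}\subseteq U_t$, because the agent set is constant.
So the downward closures of the $V_t$ decrease. Choose $t$ such that $V_t$ and
$V_{t+1}$ have the same downward closure. If $U_t$ has infinitely many classes,
it has inequivalent members $a,a'$ with $v_t(a)\le v_t(a')$. Some
$b\in U_{t+1}$ has $v_t(a')\le v_{t+1}(b)$, and (\ref{eq:key}) again gives a
contradiction.

In both cases the structure at $w_t$ satisfies $\psi$ and $U$ has finitely many
classes there. So $e\in E$. \qed
\end{proof}

The result does not depend on modalities having indices.

\begin{corollary}
For monodic formulas without equality and with guarded recursion, satisfiability
is $\Sigma^0_2$-complete in the first order modal $\mu$-calculus and in the first
order linear time $\mu$-calculus over $\N$. This holds for expanding and for
constant domains.
\end{corollary}
\begin{proof}
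Translate $\Box,\Diamond$ as $\forallBox,\existsDiamond$. For linear time, take
the negation normal form, translate `next' as $\forallBox$, and conjoin
$\forallBox^*\existsDiamond\top$. A formula with no diamonds stays true when the
unravelling of a model is restricted to one infinite path, so satisfiability is
preserved in both directions. The hardness proof above uses only these
modalities, and its intended models are linear. \qed
\end{proof}

With two variables the nodes themselves have finite descriptions.

\begin{theorem}\label{thm:two}
Satisfiability of two variable $\MTML$ is $\Sigma^0_1$-complete over increasing
and over constant agent models.
\end{theorem}

Code an ordinal $\omega\cdot i+j$ by the pair $(i,j)$. Call a presentation over
an ordinal below $\omega^2$ \emph{Presburger} if the domains, predicates, labels
and ranks of its nodes are definable in $(\N,+,<)$. Whether given formulas
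define a presentation is expressed by a sentence of Presburger arithmetic, and
so is decidable. Thus the upper bound follows from Lemma~\ref{lem:unravel} and
the next lemma.

\begin{lemma}
The system of a satisfiable two variable sentence has a Presburger presentation.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:fo} and Lemma~\ref{lem:tame} there is a $\Lambda$-tame
presentation over an ordinal below $\omega^2$. Enlarge $\Lambda$ so that every
class is a singleton of $\Lambda$ or a copy of $\N$. For an element $a$, let
$J(a)$ be the set of nodes that can follow it.

The \emph{description} of a pair $(a,b)$ in a node lists the truth values of
atoms and the values of $\inn,\bx,\dia,\rk$ on all tuples formed from $a$ and
$b$. It also lists $J(a)$ and $J(b)$, and whether $a$ and $b$ are the
distinguished element. It determines the descriptions of $(b,a)$, $(a,a)$ and
$(b,b)$. Call these its \emph{mirror}, \emph{source} and \emph{target}.

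We first make the set of descriptions definable. A description consists of a
datum from a finite set and a tuple of numbers, which give the positions of its
entries within the infinite classes. So the descriptions that occur form
finitely many sets $Z\subseteq\N^n$. By Ramsey's theorem choose
$0=h_0<h_1<\cdots$ such that, for each $Z$, the truth of
\[
Z\cap\big([h_{i_1},h_{j_1})\times\cdots\times[h_{i_n},h_{j_n})\big)\neq\emptyset
\]
depends only on the order relations among $0,i_1,j_1,\ldots,i_n,j_n$. Apply
Lemma~\ref{lem:round}, keeping the positions $h_0,h_1,\ldots$ in each infinite
class. A position in $[h_i,h_{i+1})$ is rounded down to $h_i$ and up to
$h_{i+1}$. Rename $h_i$ as $i$, and keep the old sets $J(a)$. Taking $j_l=i_l+1$
above, we see that the set $P$ of descriptions in each rounded node is definable
in $(\N,<)$.

Next we rebuild the node from $P$, by the cyclic construction of Gr\"adel,
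Kolaitis and Vardi \cite{GKV}. The new domain is $P\times\mathbb{Z}_3$. For
$u=(\tau,i)$, the pair $(u,u)$ gets the target of $\tau$. If $u'=(\tau',i+1)$
and the source of $\tau'$ is the target of $\tau$, then $(u,u')$ gets $\tau'$
and $(u',u)$ gets its mirror. As there are three layers, no pair is assigned
twice. For each remaining pair $u<u'$, in lexicographic order, give $(u,u')$ the
least member of $P$ with the required source and target, and give $(u',u)$ its
mirror. Such a member exists, since any two old elements form a pair. Atoms
involving three distinct elements are false. As the distinguished element take
some $u$ such that $(u,u)$ has the description of the old pair $(c_N,c_N)$.

This structure is Presburger definable. For each $u$, the descriptions of the
pairs $(u,u')$ are exactly the members of $P$ whose source is the description of
$(u,u)$. The sets $S_N$ and the labels $s_N$ are unchanged.

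Subformulas have at most two free variables. So each of N1, N2, and F1--F3 for a
node in $J(a)$, is a collection of requirements of two kinds. The first kind
restricts the descriptions that may occur. The second asks that every element
with a given description of $(a,a)$ have a partner $b$ such that the description
of $(a,b)$ lies in a given set. Both kinds carry over to the new structure.
Finally, every new pair has the description of an old pair $(a,b)$, with $a=b$ if
the new pair is diagonal. By Lemma~\ref{lem:round}, P2 for $(a,b)$ is witnessed
by nodes in $J(a)$, and these also serve for the new pair. \qed
\end{proof}

For the lower bound we copy the rows of a tiling with errors, and use fixed
points to make the errors stop. Ouaknine and Worrell \cite{OW} use eventually
faultless computations in a similar way for metric temporal logic.

\begin{lemma}
Satisfiability of two variable $\MTML$ is $\Sigma^0_1$-hard over increasing and
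over constant agent models.
\end{lemma}
\begin{proof}
It is $\Sigma^0_1$-complete whether a finite set of tiles, with horizontal and
vertical matching relations $H$ and $V$, tiles some torus \cite{GK}. Use the
tiles and $\last$ as propositions. The proposition $\last$ cuts a path into
\emph{rounds}: a round starts just after a position satisfying $\last$ and ends
at the next such position. Put $\Act=\Diamond_x\top$ and
\begin{gather*}
\Rest\,\chi=\nu Z.(\chi\land(\last\lor\forallBox Z)),\qquad
\Later\,\chi=\last\lor\forallBox\Rest\,\chi,\\
\Next\,\chi=\Rest(\last\implies\forallBox\Rest\,\chi).
\end{gather*}
Here $Z$ may depend on $x$, and $\forallBox$ uses the variable $y$. On every
path, these formulas assert $\chi$ from now to the end of the round, at all later
positions of the round, and throughout the next round. Let $\Phi$ be
$\forallBox^*$ applied to the conjunction of the following, for all tiles $t$.
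\begin{enumerate}
\item Exactly one tile holds, $\exists x\,\Act$, and
$\mu Z.(\last\lor\forallBox Z)$.
\item $(t\land\neg\last)\implies\forallBox\bigvee_{(t,t')\in H}t'$, and
$\last\implies\forallBox\big(t\implies\Rest(\last\implies\bigvee_{(t',t)\in H}t')\big)$.
\item $\last\implies\forallBox\forall x\,\mu Z.(\Act\lor(\neg\last\land\forallBox Z))$.
\item $\forall x\big((t\land\Act)\implies\Next(\Act\implies\bigvee_{(t,t')\in V}t')\big)$.
\item $\mu X.\nu Y.\forall x\big(\Act\implies\Next(\Act\implies(Y\land\Later\,X))\big)$.
\item $\mu X.\nu Y.\forall x\big(\Act\implies\Next((\Act\implies Y)\land(X\lor\Later\,\neg\Act))\big)$.
\end{enumerate}

Given a tiled torus of width $n$, take worlds $\N$ and agents $0,\ldots,n-1$.
Let the agent $i\bmod n$ label the edge from $i$ to $i+1$. Write the rows along
this path periodically, with $\last$ at the end of each row. Then (1)--(4) hold.
Formula (5) holds by induction on the columns from right to left, and (6) by
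induction from left to right.

Conversely, take an infinite path in an increasing agent model of $\Phi$. Say
that a position $i$ is \emph{linked} to a position $j$ of the next round if some
agent satisfies $\Act$ at both. By (1) and (3), every position in a round is
linked to some $j$. Let $v(i)=(\alpha(i),\beta(i))$ be the stages at which
position $i$ enters the fixed points (5) and (6). If $i$ is linked to $j$, then
$v(j)\le v(i)$. Moreover, for $j'$ in the round of $j$, we have
$\alpha(j')<\alpha(i)$ if $j'>j$, and $\beta(j')<\beta(i)$ if $j'<j$.

So the upward closure of the set of vectors in a round grows from round to
round, and is eventually constant. Let $C$ be the finite set of minimal elements
of its final value. In any sufficiently late round, each $c\in C$ is the vector
of some position $i_c$. Choose $j_c$ such that $i_c$ is linked to $j_c$. By
minimality $v(j_c)=c$, and no other position in the round of $j_c$ has a vector
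above $c$. But every position of that round has a vector above some member of
$C$. Hence the round consists exactly of the positions $j_c$, in strictly
decreasing order of $\alpha$.

Thus all late rounds have length $|C|$, and their positions with the same index
are linked. By (2) and (4) they are matching rows of a cylinder. Two of these
rows are equal, which gives a torus. \qed
\end{proof}

\section{Discussion}

We have seen that monodic term modal logic without equality stays arithmetical
under arbitrary guarded recursion. As far as satisfiability is concerned, the
fixed points add to first order logic exactly the power to require that one
predicate be finite. The transitive closures asked for in \cite{PR} lie in the
alternation free fragment, which over increasing agent sets has a complete axiom
system.

Several questions remain. We do not know whether (Ind) can be replaced by the
usual rule that a least fixed point lies below every prefixed point. Our models
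are built by unravelling, so the results do not cover accessibility relations
that are required to be equivalences, or converse modalities. With converse
modalities a recursion can return to the world it started from, and guardedness
loses its force.

Finally, in the increasing case Theorem~\ref{thm:fo} says that a satisfiable
specification can be met with finitely many kinds of world and finitely many
ranks. Searching for presentations of increasing size may therefore be a useful
way to synthesize systems with unboundedly many agents.

\begin{thebibliography}{99}

\bibitem{AN} Arnold, A., Niwi\'nski, D.: Rudiments of $\mu$-Calculus.
North-Holland (2001)

\bibitem{AHKMW} Artale, A., Hampson, C., Kontchakov, R., Mazzullo, A., Wolter,
F.: Decidability in first-order modal logic with non-rigid constants and
definite descriptions. arXiv:2509.08165 (2025)

\bibitem{EJ} Emerson, E.A., Jutla, C.S.: Tree automata, mu-calculus and
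determinacy. In: FOCS (1991)

\bibitem{TML} Fitting, M., Thalmann, L., Voronkov, A.: Term-modal logics.
Studia Logica 69 (2001)

\bibitem{FT} Franconi, E., Toman, D.: Fixpoints in temporal description logics.
In: IJCAI (2011)

\bibitem{GKV} Gr\"adel, E., Kolaitis, P.G., Vardi, M.Y.: On the decision problem
for two-variable first-order logic. Bulletin of Symbolic Logic 3 (1997)

\bibitem{GK} Gurevich, Y., Koryakov, I.O.: Remarks on Berger's paper on the
domino problem. Siberian Mathematical Journal 13 (1972)

\bibitem{HWZ} Hodkinson, I., Wolter, F., Zakharyaschev, M.: Decidable fragments
of first-order temporal logics. Annals of Pure and Applied Logic 106 (2000)

\bibitem{Kozen} Kozen, D.: A finite model theorem for the propositional
$\mu$-calculus. Studia Logica 47 (1988)

\bibitem{MH} Miyano, S., Hayashi, T.: Alternating finite automata on
$\omega$-words. Theoretical Computer Science 32 (1984)

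\bibitem{NW} Nash-Williams, C.St.J.A.: On well-quasi-ordering infinite trees.
Proceedings of the Cambridge Philosophical Society 61 (1965)

\bibitem{OW} Ouaknine, J., Worrell, J.: On metric temporal logic and faulty
Turing machines. In: FoSSaCS (2006)

\bibitem{PRmon} Padmanabha, A., Ramanujam, R.: The monodic fragment of
propositional term modal logic. Studia Logica 107 (2019)

\bibitem{PR} Padmanabha, A., Ramanujam, R.: Propositional modal logic with
implicit modal quantification. arXiv:1811.09454 (2018)

\bibitem{PRtwo} Padmanabha, A., Ramanujam, R.: Two variable fragment of term
modal logic. In: MFCS (2019). arXiv:1904.10260

\bibitem{RS} Rudolph, S., \v{S}imkus, M.: The triguarded fragment of first-order
logic. In: LPAR (2018)

\bibitem{SdB} Scott, D., de Bakker, J.W.: A theory of programs. Seminar notes,
IBM Vienna (1969)

\bibitem{SWZ} Sturm, H., Wolter, F., Zakharyaschev, M.: Common knowledge and
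quantification. Economic Theory 19 (2002)

\bibitem{WZ01} Wolter, F., Zakharyaschev, M.: Decidable fragments of first-order
modal logics. Journal of Symbolic Logic 66 (2001)

\bibitem{WZ02} Wolter, F., Zakharyaschev, M.: Axiomatizing the monodic fragment
of first-order temporal logic. Annals of Pure and Applied Logic 118 (2002)

\bibitem{Zielonka} Zielonka, W.: Infinite games on finitely coloured graphs with
applications to automata on infinite trees. Theoretical Computer Science 200
(1998)

\end{thebibliography}
\end{document}
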